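# Variational Laplace in Growing Dimension: Fixed Points, Asymptotic Normality and a Criterion for Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Laplace is a coordinate-wise scheme for approximate Bayesian inference. Keck (2025) showed that in fixed dimension its fixed points are consistent and asymptotically efficient, assuming that they exist and that a remainder term is negligible. We first show that consistency already implies efficiency in that setting. We then treat regression models with $n$ observations, $d$ parameters and an arbitrary mean-field partition. We allow $d\le n^{1-\varepsilon}$ for random and grouped designs, and $d\le n^{2/3-\varepsilon}$ for general balanced designs. We prove that there is exactly one fixed point near the true parameter. Linear contrasts whose influence is spread over the sample are asymptotically normal with the Cramér–Rao variance, up to a nonrandom shift whose leading term we compute. This gives a necessary and sufficient condition for efficiency. In nonlinear transform models, the noise parameters are estimated efficiently for $d=o(n^{3/4})$, whereas the classical Laplace approximation requires $d=o(n^{1/2})$. Both thresholds are sharp.

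*Keywords:* variational inference, variational Laplace, point estimation, growing dimension, parameter orthogonality

## 1. Introduction

Many Bayesian analyses in cognitive neuroscience rest on an approximation of the posterior. A common choice is variational Laplace (Friston et al., 2007), which splits the parameter into blocks, fits a Gaussian to each, and updates the blocks in turn. The updates come from Taylor expansions, so guarantees for exact variational optimizers do not carry over to them.

A frequentist analysis of the scheme was begun by Keck (2025). The main theorem of that work views the fixed point equation as the likelihood equation plus a remainder, and obtains consistency and efficiency by assuming that the remainder is small. Keck asks whether fixed points exist, whether the results extend to growing design matrices, and whether there is an asymptotic reason to prefer the scheme to the Laplace approximation.

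We address all three questions by letting the dimension grow. The rescaled remainder can then diverge, but so can the rescaled bias of the posterior mode. We show that both are essentially nonrandom, and we determine when they cancel.

Section 2 recalls the scheme, Section 3 introduces the models, and Section 4 states our assumptions. Section 5 reviews earlier work. Section 6 presents the results, beginning with special cases and ending with our main result, Theorem 1. Section 7 discusses their scope. All proofs are in Appendix A.

## 2. Variational Laplace

Let $L(\theta)=\ln p(y,\theta)$ for $\theta\in\mathbb R^d$, and partition the coordinates into blocks $\theta_1,\dots,\theta_p$. We write $E_k$ for the projection onto block $k$ and $\mathcal D(A)=\sum_kE_kAE_k$ for the block diagonal part of a matrix. Let $H(\theta)$ be the Hessian of $L$ or a substitute for it, with diagonal blocks $H_{kk}$.

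The scheme maintains a Gaussian $\mathcal N(\mu,\Sigma)$ with block diagonal $\Sigma$. It updates $\mu_j$ by maximizing
$$
I_j(\theta_j)=L(\theta_j,\mu_{/j})+\frac12\sum_{k\ne j}\operatorname{tr}\big(\Sigma_kH_{kk}(\theta_j,\mu_{/j})\big),
$$
where $\mu_{/j}$ collects the other blocks, and then sets $\Sigma_j=-H_{jj}(\mu)^{-1}$. For $p=1$ this is the Laplace approximation.

We call $(\mu,\Sigma)$ a *fixed point on a set $U$* if $\mu\in U$, the matrix $\Sigma=-\mathcal D(H(\mu))^{-1}$ is positive definite, and each $\mu_j$ maximizes $I_j$ subject to $(\theta_j,\mu_{/j})\in U$. Every fixed point of the unrestricted scheme with $\mu\in U$ is of this kind. If $U$ is open and $H$ is differentiable, a fixed point solves
$$
\nabla L(\mu)+R(\mu)=0,\qquad v^TR(\mu)=\frac12\sum_k\operatorname{tr}\big(\Sigma_k\,\partial_{v-E_kv}H_{kk}(\mu)\big),\tag{1}
$$
where $\partial_v$ is the derivative in direction $v$.

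Below, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$ are the operator, Frobenius and trace norms. Arguments of multilinear maps appear in square brackets, where a matrix fills two slots.

## 3. Regression Models

### 3.1. Models with Linear Predictors

Let $y_1,\dots,y_n$ be independent with densities $p_i(y_i\mid X_i\theta)$, where $X_i\in\mathbb R^{m\times d}$. The number $m$ of predictors is fixed. Everything else, including the true parameter $\theta_0$ and the nonrandom partition, may depend on $n$. Identically distributed observations in fixed dimension correspond to $X_i=I$.

Put $\ell_i(z)=\ln p_i(y_i\mid X_i\theta_0+z)$. The prior is Gaussian with mean $m_\theta$ and precision $\Lambda$, and $\Lambda=0$ is allowed. We take
$$
H(\theta)=\sum_iX_i^TG_i\big(X_i(\theta-\theta_0)\big)X_i-\Lambda ,
$$
where $G_i$ is $\ell_i''$ or a symmetric substitute that depends on the data only through $y_i$. When $\ell_i$, $G_i$ or their derivatives appear without an argument, they are evaluated at $z=0$.

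### 3.2. Nonlinear Transform Models

Our main example has $\theta=(\lambda,\vartheta)$ and
$$
y_i=f_i(V_i\vartheta)+e_i,\qquad e_i\sim\mathcal N(0,Q_i(\lambda)),\tag{2}
$$
with $y_i$ and $\lambda$ of fixed dimension. Here $X_i\theta=(\lambda,V_i\vartheta)$. The customary *Gauss–Newton* substitute $G_i$ omits the term of $\ell_i''$ that contains $f_i''$.

## 4. Frequentist Asymptotics in Growing Dimension

We use the following assumptions, with constants that do not depend on $n$.

**(A1)** On a ball $|z|\le\rho_0$, $\ell_i$ is $C^5$ and $G_i$ is $C^3$. There, the derivatives of $\ell_i$ of orders 1 to 5 and of $G_i$ of orders 0 to 3 are bounded by $M_i=M_i(y_i)\ge1$, where $\sup_{n,i}\mathbb EM_i^q<\infty$ for every $q$. Moreover,
$$\mathbb E\ell_i'=0,\qquad \mathcal I_i:=\mathbb E\ell_i'\ell_i'^T=-\mathbb E\ell_i''=-\mathbb EG_i.$$

**(A2)** The design is balanced: $\|X_i\|^2\le Cd$, $\ n^{-1}\sum_iX_i^TX_i\le CI$, and $F:=n^{-1}\sum_iX_i^T\mathcal I_iX_i\ge C^{-1}I$.

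**(A3)** $0\le\Lambda\le CI$ and $|\Lambda(\theta_0-m_\theta)|\le C\sqrt d$.

**(A4)** For some $\varepsilon>0$, one of the following holds.

- (a) *General design:* $d\le n^{2/3-\varepsilon}$.
- (b) *Grouped design:* $d\le n^{1-\varepsilon}$ and the sample consists of $N$ groups of size $r$. The parameter $\theta=(\lambda,\vartheta_1,\dots,\vartheta_N)$ has components of fixed dimension, and $X_i\theta=(\lambda,\varphi_g)$ in group $g$, where $\varphi_g=\sqrt N\vartheta_g$.
- (c) *Random design:* $d\le n^{1-\varepsilon}$, the pairs $(X_i,y_i)$ are independent, and $\sup_{n,i,|v|=1}\mathbb E|X_iv|^q<\infty$ for every $q$.

In case (c), (A1) is understood conditionally on the design, with uniform bounds, and (A2) need only hold with probability tending to one. Our results then hold conditionally, along every sequence of designs from certain sets whose probability tends to one.

No concavity is assumed. In model (2), (A1) holds if the first five derivatives of $f_i$ are uniformly bounded and, near $\lambda_0$, so are $Q_i$, $Q_i^{-1}$ and their first five derivatives.

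We put $S=n^{-1/2}\sum_iX_i^T\ell_i'$, $D=\mathcal D(F)$ and
$$
U=\{\theta:\max_i|X_i(\theta-\theta_0)|<\rho\},
$$
where $\rho>0$ is a sufficiently small constant, independent of $n$ and of the partition.

Up to scale, every linear contrast has the form $a^TF\theta$ with $|a|=1$. Its Cramér–Rao bound is $a^TFa/n$. We therefore call $a^TF\mu$ *asymptotically efficient* if
$$
\sqrt n\,a^TF(\mu-\theta_0)\big/\sqrt{a^TFa}\ \xrightarrow{d}\ \mathcal N(0,1).
$$
The influence of a single observation on the contrast is measured by
$$\alpha=\max_{i,k}\big(|X_ia|+|X_iE_ka|\big).$$
Always $C^{-1}\le\alpha\le C\sqrt d$, and $\alpha$ is bounded for the noise parameters in (2).

## 5. Known Frequentist Properties

Theorem 1 of Keck (2025) concerns identically distributed observations, fixed $d$, a three times differentiable model and a given sequence of interior fixed points. Write $R^{(n)}=-n^{-1}(R(\mu)+\nabla\ln p(\mu))$. Consistency is derived from $R^{(n)}=o_{\mathbb P}(1)$, uniform convergence of the score, and a unique, well separated zero of its limit. Efficiency is derived from $\sqrt nR^{(n)}=o_{\mathbb P}(1)$.

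Wang and Blei (2019) prove Bernstein–von Mises theorems for exact variational optimizers in fixed dimension. Katsevich and Rigollet (2024) bound the error of Gaussian variational inference in growing dimension. Kim et al. (2026) and Choi and Jeong (2026) compare Laplace coordinate updates with exact ones in total variation.

For maximum likelihood, the barrier $d^2/n\to0$ goes back to Portnoy (1988). Lin et al. (2024) expand smooth functionals of Z-estimators into a linear term, a bias and an error of order $\sqrt{d/n}+d^{3/2}/n$, up to logarithms. Their result reaches $d\approx n^{2/3}$ and does not require linear predictors. El Karoui (2018) treats proportional dimension for convex regression M-estimators under random designs.

The term $R$ resembles the adjustment of Cox and Reid (1987), and Friston et al. (2007) relate the scheme to restricted maximum likelihood. Adjustments of this kind are known to reduce the bias described by Neyman and Scott (1948). For grouped data, Sartori (2003) finds the condition $N=o(r^3)$ for the modified profile likelihood, so the exponent $3/4$ already appears there. Outside grouped designs, Tang and Reid (2020) study the modified likelihood root for $d=O(n^\gamma)$ with $\gamma<1/2$.

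### 5.1. Applicability to Variational Laplace

These results do not give the sampling distribution of solutions of (1) in growing dimension. The term $R$ is not a sum over observations, since it contains inverses of large random matrices. In general it is not a gradient either, so the fixed point cannot be treated as the maximizer of a single criterion.

## 6. Results

### 6.1. Identically Distributed Observations

We begin in Keck's setting, with a general prior and the exact Hessian. Assumptions (A1)–(A4) are not used here.

**Proposition 1.** *Let $y_1,\dots,y_n$ be i.i.d. and $d$ fixed. Let $\Theta$ be a product of compact sets, one for each block, with $\theta_0$ in its interior. Suppose that $\ln p(\theta)$ and $\ln p(y_1|\theta)$ are $C^2$ on a neighbourhood of $\Theta$, and that $\ln p(y_1|\theta)$ and its Hessian have an integrable envelope on $\Theta$. Suppose that the score at $\theta_0$ is centered, with invertible covariance $\mathcal I=-\mathbb E\nabla^2\ln p(y_1|\theta_0)$. Then for any sequence $(\mu,\Sigma)$ of fixed points on $\Theta$:*

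1. *If $\mu$ is consistent, then $\sqrt n(\mu-\theta_0)\xrightarrow{d}\mathcal N(0,\mathcal I^{-1})$.*
2. *Suppose $\theta_0$ is the only point of $\Theta$ at which $\operatorname{D_{KL}}(p(\cdot|\theta_0)\|p(\cdot|\theta))$ cannot be lowered by changing one block. Then $\mu$ is consistent if and only if $\Sigma\xrightarrow{\mathbb P}0$. The latter holds automatically if the diagonal blocks of $\mathbb E\nabla^2\ln p(y_1|\theta)$ are invertible on $\Theta$.*

Neither remainder condition appears, and no third derivative is needed. Part 1 uses the assumptions only near $\theta_0$.

### 6.2. Orthogonal Blocks

In growing dimension, the scheme can be more accurate than the posterior mode. The existence and uniqueness of the fixed points below are part of Theorem 1.

**Proposition 2.** *Assume (A1)–(A4) with two blocks $(\lambda,\vartheta)$, where $\lambda$ has fixed dimension and $\max_i\|X_iE_1\|\le C$. Suppose that $F(\theta)=-n^{-1}\mathbb E_\theta\nabla^2\ln p(y|\theta)$ is block diagonal near $\theta_0$ and may be differentiated under the integral. Use the exact Hessian or, in model (2), the Gauss–Newton substitute. Then the fixed point on $U$ satisfies*
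$$
\mu_\lambda-\lambda_0=O_{\mathbb P}\big(n^{-1/2}+(d/n)^2\big).
$$
*If $d=o(n^{3/4})$, then $\sqrt nF_{\lambda\lambda}^{1/2}(\mu_\lambda-\lambda_0)\xrightarrow{d}\mathcal N(0,I)$ and*
$$
\big\|\mathcal N(\mu_\lambda,\Sigma_\lambda)-\mathcal N\big(\lambda_0+n^{-1/2}F_{\lambda\lambda}^{-1}S_\lambda,\ (nF_{\lambda\lambda})^{-1}\big)\big\|_{TV}\xrightarrow{\mathbb P}0 .
$$
*By contrast, in model (2) with $Q_i=e^\lambda I$, the posterior mode on $U$ satisfies*
$$\hat\lambda-\lambda_0=-(1+o(1))\frac{d}{2nF_{\lambda\lambda}}+O_{\mathbb P}(n^{-1/2}),$$
*and it is efficient if and only if $d=o(\sqrt n)$.*

The orthogonality condition holds in every model (2). For $Q_i=e^\lambda I$ and a flat prior, the $\lambda$-component of $R$ is exactly $(d-1)/2$. Thus $\sqrt nR^{(n)}$ diverges for $\sqrt n\ll d\ll n^{3/4}$, while $\mu_\lambda$ remains efficient.

The next result shows that the exponent, the orthogonality and the choice of partition all matter.

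**Proposition 3.** *Consider a grouped design as in (A4b), with a flat prior, the exact Hessian and $\theta_0=0$.*

1. *Let $y_i\sim\mathcal N((\cos\varphi_g,\sin\varphi_g),e^\lambda I_2)$, with two blocks $(\lambda,\vartheta)$. If $N/n^{3/4}\to c\in(0,\infty)$, then $\sqrt n\mu_\lambda\xrightarrow{d}\mathcal N(-c^2/8,1)$.*
2. *Let $y_i\sim\mathcal N(e^{\lambda/2}\varphi_g,e^\lambda)$, with two blocks $(\lambda,\vartheta)$. Then $\mu_\lambda$ is efficient if and only if $N=o(\sqrt n)$, although $F(\theta_0)$ is diagonal.*
3. *Let $y_i\sim\mathcal N((\varphi_{g1}+\varphi_{g2},\varphi_{g2}),\operatorname{diag}(e^\lambda,1))$, with one block per coordinate. Then $\mu_\lambda$ is efficient if and only if $N=o(\sqrt n)$.*

### 6.3. General Asymptotic Properties in Growing Dimension

For $v\in\mathbb R^d$ define the $d\times d$ matrices
$$
J[v]=\frac1n\sum_iX_i^T\,\mathbb E\big(\ell_i''X_iv\,\ell_i'^T\big)X_i,\qquad 
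\tau[v]=\frac1n\sum_iX_i^T\,\mathbb E\ell_i'''[X_iv]\,X_i ,
$$
and define $\tau^G[v]$ like $\tau[v]$, with $G_i'$ in place of $\ell_i'''$. Put
$$
B_n(a)=\frac1{\sqrt n}\operatorname{tr}\Big(F^{-1}\big(J[a]+\tfrac12\tau[a]\big)\Big)+\frac1{2\sqrt n}\sum_k\operatorname{tr}\big(D^{-1}E_k\,\tau^G[a-E_ka]\,E_k\big).\tag{3}
$$
The first term is the bias of maximum likelihood found by Cox and Snell (1968). The second comes from $R$.

**Theorem 1.** *Assume (A1)–(A4), and let the partition be arbitrary.*

1. *With probability tending to one, variational Laplace has exactly one fixed point $(\mu,\Sigma)$ on $U$.*
2. *This fixed point satisfies*
$$
|\mu-\theta_0|=O_{\mathbb P}\big(\sqrt{d/n}\big),\qquad |\sqrt n(\mu-\theta_0)-F^{-1}S|=O_{\mathbb P}(d/\sqrt n),\qquad\|n\Sigma-D^{-1}\|\xrightarrow{\mathbb P}0 .
$$
3. *For every sequence of unit vectors $a$ there are nonrandom numbers $b_n$ such that*
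$$
\sqrt n\,a^TF(\mu-\theta_0)=a^TS+b_n+O_{\mathbb P}\Big(\alpha\sqrt{\frac dn}\Big),\qquad b_n=B_n(a)+O\Big(\frac{\alpha d^2}{n^{3/2}}\Big),
$$
*and $a^TS/\sqrt{a^TFa}\xrightarrow{d}\mathcal N(0,1)$.*
4. *If $d=o(\sqrt n)$, every contrast is estimated efficiently. If $\alpha^2d/n\to0$, then $a^TF\mu$ is efficient if and only if $b_n\to0$. If also $\alpha d^2/n^{3/2}\to0$, this is equivalent to $B_n(a)\to0$.*

For bounded $\alpha$, the Gaussian shape and the optimal variance thus persist over the whole range of (A4). The dimension affects only the centering.

The proof has three stages. We solve a truncated version of (1) and show that the truncation is inactive. We then bound the fluctuations by showing that the $n$ changes of the solution caused by resampling single observations form a matrix of bounded operator norm. Finally, we compute the centering by testing (1) against suitable random directions.

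## 7. Discussion

### 7.1. Model Assumptions

Theorem 1 is local, although the radius $\rho$ does not shrink. It does not exclude distant fixed points, and it does not say from which starting values the iteration converges. It asks for more derivatives and moments than Proposition 1, and for a Gaussian or flat prior. Assumption (A4) restricts the design only in order to keep every fitted predictor close to its true value. Proportional dimension and dependence between observations are not covered.

### 7.2. Variational Laplace in Practice

Let $\dot F[a]$ be the Jacobian of $\theta\mapsto F(\theta)a$ at $\theta_0$. Differentiation under the integral gives $\dot F[a]=-\tau[a]-J[a]$. For the exact Hessian, (3) therefore becomes
$$
\sqrt nB_n(a)=-\operatorname{tr}\big(F^{-1}\dot F[a]\big)+\frac12\operatorname{tr}\big((D^{-1}-F^{-1})\tau[a]\big)-\frac12\sum_k\operatorname{tr}\big(D^{-1}E_k\tau[E_ka]E_k\big).\tag{4}
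$$
The three terms reflect the variation of the information, the error of the mean-field covariance, and the absence of any correction within a block. In particular, the wrong covariance of a mean-field approximation can bias its point estimates, as in part 3 of Proposition 3. Formula (4) suggests placing the parameter of interest in a small block that is orthogonal to the rest, and keeping correlated nuisance parameters together.

## 8. Conclusion

The local fixed point of variational Laplace exists, is unique, and has Gaussian fluctuations of optimal size far beyond fixed dimension. Its efficiency is decided by a nonrandom shift. In nonlinear transform models, the remainder term cancels the leading bias of the noise parameters, which gives a frequentist reason to prefer the scheme to the Laplace approximation.

## Appendix A. Derivation of Main Results

Constants $c,C>0$ may change from line to line, and $n$ is large.

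### A.1. Proof of Proposition 1

Suppose $\mu$ is consistent. By the uniform law of large numbers, $n^{-1}H\to-\mathcal I$ in probability, uniformly on shrinking neighbourhoods of $\theta_0$. Hence $n\Sigma_k\to\mathcal I_{kk}^{-1}$.

Let $s$ lie in block $j$, with $|s|\le1$. Moving from $\mu$ to $\mu+s/\sqrt n$ changes the trace term of $I_j$ by $o_{\mathbb P}(1)$, uniformly in $s$. Maximality and Taylor's formula give
$$
n^{-1/2}s^T\nabla L(\mu)\le C|s|^2+o_{\mathbb P}(1).
$$
Choose $s$ of fixed length $\delta$ along $E_j\nabla L(\mu)$. Then $n^{-1/2}|E_j\nabla L(\mu)|\le C\delta+o_{\mathbb P}(1)$. Since $\delta$ is arbitrary, $\nabla L(\mu)=o_{\mathbb P}(\sqrt n)$. Part 1 follows from $\nabla L(\mu)=\nabla L(\theta_0)-n(\mathcal I+o_{\mathbb P}(1))(\mu-\theta_0)$ and the central limit theorem. We have also shown that consistency implies $\Sigma\to0$.

Conversely, let $\Sigma\to0$ in probability and put $\mathcal M(\theta)=\mathbb E\ln p(y_1|\theta)$. Since $\sup_\Theta\|H\|=O_{\mathbb P}(n)$, we have $\sup|I_j/n-\mathcal M(\cdot,\mu_{/j})|=o_{\mathbb P}(1)$. Hence the continuous function
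$$\theta\mapsto\max_j\max_{\theta_j'}\mathcal M(\theta_j',\theta_{/j})-\mathcal M(\theta)$$
is $o_{\mathbb P}(1)$ at $\mu$. It vanishes only at $\theta_0$, so compactness gives consistency. If the expected Hessian blocks are invertible on $\Theta$, uniform convergence gives $\Sigma=O_{\mathbb P}(1/n)$. ∎

### A.2. Proof of Theorem 1

#### A.2.1. Notation and Preliminary Lemmas

Put
$$
h=d/n,\qquad K=d/\sqrt n,\qquad\kappa=n^{\varepsilon/20},\qquad\beta=\alpha/\sqrt n,\qquad Z_i=X_i/\sqrt n .
$$
Then $K^2=nh^2=dh$, $h\le\kappa^{-20}$ and $\|Z_i\|^2\le Ch$. For $x\in\mathbb R^d$ we now write $x_i=Z_ix$. By (A2), for matrices or vectors of matching size,
$$
\Big\|\sum_iZ_i^TA_i\Big\|_2^2\le C\sum_i\|A_i\|_2^2,\qquad\sum_i\|Z_iA\|_2^2\le C\|A\|_2^2.\tag{A.1}
$$

The scheme commutes with the change of variable $t=\sqrt n(\theta-\theta_0)$. Throughout Section A.2, we express $L,H,\Sigma,R,U$ and the log prior $\pi$ in this variable. By (A2), $|t|\le C\sqrt n$ on $U$. By (A3), $|\nabla\pi(t)|\le C\sqrt h$ whenever $|t|\le C\sqrt n$.

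An event is *overwhelming* if its complement has probability $O(n^{-q})$ for every $q$. We write $Y=O_*(s)$ if $\|Y\|_{L^q}\le C_qs$ for every $q$, where $Y$ is multiplied by the indicator of the event on which we are working, if any. Such bounds multiply by Hölder's inequality. By Markov's inequality, they imply that $|Y|\le\kappa s$ is overwhelming.

We use three published inequalities.

- *Burkholder (1988), combined with Minkowski's inequality.* For martingale differences $Y_i$ in a Hilbert space and $q\ge2$, $\|\sum Y_i\|_{L^q}^2\le C_q\sum\|Y_i\|_{L^q}^2$.
- *Matrix Bernstein (Tropp, 2012, Theorem 1.4).* For independent, centered, symmetric $d\times d$ matrices with $\|Y_i\|\le b$ and $\|\sum\mathbb EY_i^2\|\le\nu$, $\mathbb P(\|\sum Y_i\|\ge s)\le2d\exp(-s^2/(2\nu+2bs/3))$.
- *Efron–Stein (Boucheron et al., 2013, Theorem 3.1).* For a square integrable function $\xi$ of independent variables, $\operatorname{Var}\xi\le\frac12\sum_j\mathbb E(\delta_j\xi)^2$. Here $\delta_j\xi$ is the change in $\xi$ when variable $j$ is replaced by an independent copy.

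A *linear statistic* is a vector $x=A\sum_jZ_j^T\zeta_j$, where $A$ is nonrandom with $\|A\|\le C$, and $\zeta_j$ is a centered function of $y_j$ with $|\zeta_j|\le CM_j$. The basic example is $u=F^{-1}S$.

**Lemma A.1.** *Let $x,x',x''$ be linear statistics. Let $B_i$ be multilinear forms on $\mathbb R^m$ that depend only on $y_i$ and satisfy $\|B_i\|\le CM_i$.*

1. *$x=O_*(\sqrt d)$, $x_i=O_*(\sqrt h)$ and $\max_i|x_i|=O_*(1)$.*
2. *If the $B_i$ are centered matrices, then $\sum_iZ_i^TB_ix_i=O_*(K)$.*
3. *$\sum_i\mathbb EB_i[x_i,x_i']=\sum_i(\mathbb EB_i)[\mathbb Ex_ix_i'^T]+O(K^2)$ and $\sum_i\mathbb EB_i[x_i,x_i',x_i'']=O(K^2)$.*

*Proof.* Let $\gamma_{ij}$ be the largest of the norms $\|Z_iAZ_j^T\|$ over the matrices $A$ involved. Then $\gamma_{ij}\le Ch$, and $\sum_j\gamma_{ij}^2\le Ch$ by (A.1). Burkholder's inequality gives the first two bounds in part 1. The third follows from $\|\max_i|x_i|\|_{L^q}\le C_qn^{1/q}\sqrt h$ with $q$ large.

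For part 2, put $Y_{ij}=Z_i^TB_iZ_iAZ_j^T\zeta_j$. By (A.1), $|\sum_iY_{ii}|^2\le Ch^2\sum_iM_i^4=O_*(K^2)$. To each of the sums over $j<i$ and $j>i$, apply Burkholder's inequality first in the larger and then in the smaller index. The squared $L^q$ norm is at most $C_qh\sum_{i,j}\gamma_{ij}^2\le C_qK^2$.

For part 3, split $x_i$ into the term $j=i$, which is $O_*(h)$, and the rest, which is centered and independent of $y_i$. In the bilinear case, the mixed terms have mean zero, and the product of the terms $j=i$ contributes $O(h^2)$ on either side. In the trilinear case, every product containing a term $j=i$ is $O_*(h^2)$. The remaining product has mean $O(\sum_j\gamma_{ij}^3)=O(h^2)$. Summing over $i$ gives $O(nh^2)=O(K^2)$. ∎

Put $W=\sum_iZ_i^T(\ell_i''+\mathcal I_i)Z_i$ and $W^G=\sum_iZ_i^T(G_i+\mathcal I_i)Z_i$.

**Lemma A.2.** *For a suitable $C$, the following event $\Omega_0$ is overwhelming:*
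$$
\max_iM_i\le\kappa,\qquad|S|\le\kappa\sqrt d,\qquad\|W\|,\|W^G\|\le\kappa^{-1},\qquad\sum_iM_i^2Z_i^TZ_i\le CI .
$$

*Proof.* The first two bounds follow from the moment bounds. For the others, apply the Bernstein inequality to the centered versions of $Z_i^TA_iZ_i1\{M_i\le\kappa\}$, with $A_i=\ell_i''$, $G_i$ or $M_i^2I$. We may take $b=Ch\kappa^2$, $\nu=Ch$ and $s=1/(2\kappa)$, which gives a failure probability of at most $2d\exp(-c\kappa^{17})$. The indicators change the means of the sums by $o(1/\kappa)$. ∎

#### A.2.2. Existence, Uniqueness and Consistency

We work on $\Omega_0$. For a family $B=(B_i)$ of trilinear forms, put
$$
T_v[B]=\sum_{k,i}E_kZ_i^TB_i[Z_i(v-E_kv)]Z_iE_k,\qquad\omega_i(v)=\max_k|Z_i(v-E_kv)|.
$$
We have $\omega_i(v)\le C\sqrt h|v|$ and $\omega_i(a)\le\beta$. Since $\omega_i(v)^2\le2|Z_iv|^2+2\sum_k|Z_iE_kv|^2$, we also have
$$
\sum_iM_i^2\omega_i(v)^2\le C|v|^2.\tag{A.2}
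$$
From (A2), (A.1) and $\sum_k\|Z_iE_k\|_2^2\le Ch$, we obtain
$$
\begin{gathered}
\|T_v[B]\|_1\le Ch\sum_i\|B_i\|\omega_i(v),\qquad\|T_v[B]\|_2^2\le Ch\sum_i\|B_i\|^2\omega_i(v)^2,\\
\|T_v[B]\|\le C\max_i\|B_i\|\omega_i(v).
\end{gathered}\tag{A.3}
$$
None of these constants depends on the partition.

We now truncate (1). Let $\hat t_i$ be the projection of $t_i=Z_it$ onto the closed ball of radius $\rho$, and let $\psi_i(z)=\ell_i'(z)-\ell_i'-\ell_i''z$. For all $t\in\mathbb R^d$ define
$$
\begin{gathered}
\Xi(t)=\sum_iZ_i^T\psi_i(\hat t_i),\qquad H(t)=\sum_iZ_i^TG_i(\hat t_i)Z_i-\Lambda/n,\qquad\Sigma(t)=-\mathcal D(H(t))^{-1},\\
T_v(t)=T_v[(G_i'(\hat t_i))_i],\qquad v^TR(t)=\tfrac12\operatorname{tr}(\Sigma(t)T_v(t)),\\
\Psi(t)=S-Ft+Wt+\Xi(t)+\nabla\pi(t)+R(t).
\end{gathered}
$$
On $U$, these agree with the earlier definitions and $\Psi=\nabla L+R$.

We have $\|H(t)+F\|\le C\rho+o(1)$ everywhere, and the same bound holds for $\|\nabla^2L+F\|$ on $U$. For small $\rho$, therefore, $\Sigma(t)$ is positive definite and bounded, and $\nabla^2L\le-F/2$ on $U$. For unit vectors $v$, (A.1)–(A.3) and the Cauchy–Schwarz inequality give
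$$
\begin{gathered}
\|T_v(t)\|_1\le CK,\qquad\|T_v(t)\|_2\le C\sqrt h,\\
\|T_v(t)-T_v(t')\|_1\le Ch|t-t'|,\qquad\|H(t)-H(t')\|_2\le C\sqrt h|t-t'|.
\end{gathered}\tag{A.4}
$$
The last bound passes to $\Sigma$. Hence $|R|\le CK$, and $R$ is $Ch$-Lipschitz. Since $\psi_i$ is $\rho M_i$-Lipschitz on the ball, $\Xi$ is $C\rho$-Lipschitz.

Fix $\rho<\min(1,\rho_0)$ so small that, in addition, $\Psi(t)+Ft$ has Lipschitz constant at most $\lambda_{\min}(F)/4$. Then $t\mapsto t+F^{-1}\Psi(t)$ is a contraction, so $\Psi$ has a unique zero $t^*$. Moreover, for all $t$,
$$
c|t^*-t|^2\le(t^*-t)^T\Psi(t).\tag{A.5}
$$
Taking $t=0$ gives $|t^*|\le C\kappa\sqrt d$. Taking $t=u$ and writing $w=t^*-u$, Lemma A.1 gives
$$
|w|\le C\Big(|Wu|+\Big(\sum_iM_i^2|u_i|^4\Big)^{1/2}+K\Big)=O_*(K),\qquad t^*=O_*(\sqrt d).\tag{A.6}
$$

We also need the effect of deleting observation $i$, or of replacing it by one whose envelope is at most $\kappa$. This changes $F,W,W^G$ and $H(t)$ by at most $C\kappa h$ in Frobenius norm, so the construction above still applies. For unit $v$, it changes $T_v(t)$ by at most $C\kappa h^{3/2}$ in trace norm. By (A.4), the modified function $\widetilde\Psi$ satisfies
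$$
|\widetilde\Psi(t)-\Psi(t)|\le C\kappa\sqrt h\,(1+|Z_it|).\tag{A.7}
$$

**Lemma A.3.** *The event $\max_i|Z_it^*|\le\kappa^{-1}$ is overwhelming.*

*Proof.* In case (a), $|Z_it^*|\le|u_i|+C\sqrt h|w|=O_*(\sqrt h+d^{3/2}/n)$, which suffices.

In case (b), let $\Pi$ project onto the coordinates of $\vartheta_g$, and put $t'=t^*-\Pi t^*$. For $i$ in group $g$ we have $|Z_it'|\le|t^*|/\sqrt n\le C\kappa\sqrt h$. For $i$ outside the group, $Z_i\Pi=0$ and $\omega_i(\Pi v)=0$. Thus (A.5) and (A.3) give
$$
|\Pi t^*|\le C|\Pi\Psi(t')|\le C\big(|\Pi S|+rh\kappa^2+\sqrt h+rh^{3/2}\kappa\big).
$$
Here $rh\le C$, and $\Pi S=O_*(1)$ by Burkholder's inequality. So $|Z_it^*|\le C\kappa^2\sqrt h$ is overwhelming, and a union bound finishes this case.

In case (c) we use a leave-one-out argument, as in El Karoui (2018). Let $t^{[i]}$ be the zero of the truncated equation without observation $i$, set to $0$ if it is not uniquely defined. It is independent of $X_i$, and $|t^{[i]}|\le C\kappa\sqrt d$ on $\Omega_0$. Applying the moment condition in the direction of $t^{[i]}$ shows that $|Z_it^{[i]}|\le C\kappa^2\sqrt h$ is overwhelming. Then (A.5) and (A.7) give $|t^*-t^{[i]}|\le C\kappa\sqrt h$, so again $|Z_it^*|\le C\kappa^2\sqrt h$. In this case the failure probability is taken under the joint law, restricted to designs that satisfy (A2). ∎

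Let $\Omega=\Omega_0\cap\{u\in U\}\cap\{\max_i|Z_it^*|\le\kappa^{-1}\}$. From now on we use only $\mathbb P(\Omega^c)\le n^{-10}$. In case (c), Markov's inequality shows that this holds conditionally for a set of designs of probability tending to one, and we fix such a design.

On $\Omega$, every fixed point on $U$ is a zero of $\Psi$ and so equals $(t^*,\Sigma(t^*))$. Conversely, $t^*\in U$ is a stationary point of every $I_j$. The second derivative of the trace term of $I_j$ in direction $v$ is at most $Ch\sum_iM_i|v_i|^2\le Ch|v|^2$. Since $\nabla^2L\le-F/2$, each $I_j$ is strictly concave on its convex section of $U$, and the stationary point is its maximizer. This proves part 1.

Part 2 follows from (A.6) and $\|H(t^*)+F\|\le C/\kappa$.

#### A.2.3. Fluctuations

From here on write $t=t^*$, and put
$$
\xi=a^T\big(Wt+\Xi(t)+R(t)\big)1_\Omega,\qquad b_n=\mathbb E\xi .
$$
On $\Omega$ we have $a^TFt=a^TS+\xi+O(\sqrt h)$, and $|\xi|\le C\sqrt n$. Since $h\le C\beta^2d$, the expansion in part 3 follows once we show that $\operatorname{Var}\xi\le C\beta^2d$.

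We first record an identity. Let $\Sigma=-\mathcal D(H)^{-1}$, let $T$ be symmetric and block diagonal, and let $\delta$ denote a finite change of these matrices. From $\delta\Sigma=\Sigma\,\mathcal D(\delta H)(\Sigma+\delta\Sigma)$ we get
$$
\delta\operatorname{tr}(\Sigma T)=\operatorname{tr}(\Sigma\,\delta T)+\operatorname{tr}(\Sigma T\Sigma\,\delta H)+\operatorname{tr}(\delta T\,\delta\Sigma)+\operatorname{tr}\big(\mathcal D(T\Sigma\,\delta H)\,\delta\Sigma\big).\tag{A.8}
$$
When $T$ is of the form $T_v$, observation $i$ enters the first two terms through the function
$$
\phi_i(z)=\sum_kG_i'(z)\big[Z_i(v-E_kv),\,Z_iE_k\Sigma E_kZ_i^T\big]+\operatorname{tr}\big(G_i(z)Z_i\Sigma T\Sigma Z_i^T\big),\tag{A.9}
$$
in which $\Sigma$ and $T$ are held fixed. This function and its first two derivatives are bounded by $CM_i\nu_i$, where $\nu_i=h\omega_i(v)+\|Z_i\Sigma T\Sigma Z_i^T\|$.

Let $\tilde y$ be an independent copy of the sample, with envelopes $\tilde M_j$. Let $\delta_j$ denote the total change when $y_j$ is replaced by $\tilde y_j$. We work on the event that $y$, $\tilde y$ and all $n$ modified samples belong to $\Omega$. Its complement contributes $O(n^{-7})$ to the Efron–Stein sum. Put
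$$
\Delta_j=\delta_jt,\qquad\sigma^2=\sup_{|v|=1}\sum_j(v^T\Delta_j)^2 .
$$
By (A.5) and (A.7), $|\Delta_j|\le C\kappa\sqrt h$. Therefore $\sum_i|Z_i\Delta_j|^2\le C\kappa^2h$, while $\sum_j|Z_i\Delta_j|^2\le Ch\sigma^2$ by the definition of $\sigma$. As in Schur's test, the Cauchy–Schwarz inequality gives, for all numbers $c_i$,
$$
\sum_j\Big(\sum_ic_i|Z_i\Delta_j|^2\Big)^2\le C\kappa^2h^2\sigma^2\sum_ic_i^2.\tag{A.10}
$$

*Step 1: the changes of $R$.* We claim that for every unit vector $v$,
$$
\sum_j(v^T\delta_jR)^2\le C\kappa^2h^2(1+\sigma^2).\tag{A.11}
$$
Apply (A.8) with $H=H(t)$ and $T=T_v(t)$. By (A.1), (A.2) and (A.4), $\sum_i\nu_i^2\le Ch^2+Ch\|T\|_2^2\le Ch^2$. The first two terms of (A.8) equal
$$
\sum_i\big(\phi_i(t_i+Z_i\Delta_j)-\phi_i(t_i)\big)+O(\kappa\nu_j)
=\Big(\sum_iZ_i^T\phi_i'(t_i)\Big)^T\Delta_j+O\Big(\kappa\sum_i\nu_i|Z_i\Delta_j|^2+\kappa\nu_j\Big).
$$
The vector multiplying $\Delta_j$ does not depend on $j$ and has norm at most $C\kappa h$. By the definition of $\sigma$ and (A.10), these terms obey (A.11).

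For the last two terms of (A.8), note that $\|\delta_j\Sigma\|_2\le C(\sqrt h|\Delta_j|+\kappa h)\le C\kappa h$. The changes in $G_i(t_i)$ and $G_i'(t_i)$ are at most $g_{ij}=\kappa(|Z_i\Delta_j|+2\cdot1_{i=j})$, and $\sum_jg_{ij}^2\le C\kappa^2(1+\sigma^2)$. By (A.1)–(A.4),
$$
\sum_j\big(\|\delta_jT\|_2^2+\|T\Sigma\,\delta_jH\|_2^2\big)\le C\sum_{i,j}g_{ij}^2\big(h\omega_i(v)^2+\|Z_i\Sigma T\|_2^2\big)\le C\kappa^2h(1+\sigma^2).
$$
The squares of the last two terms thus sum to at most $C\kappa^4h^3(1+\sigma^2)$, which proves (A.11).

*Step 2: $\sigma$ is bounded.* Subtracting the equations $\nabla L+R=0$ for the original and the modified sample gives
$$
-\nabla^2L(t)\,\Delta_j=Z_j^T\zeta_j+\sum_iZ_i^Te_{ij}+\delta_jR,
$$
where $|\zeta_j|\le M_j+\tilde M_j$ and $|e_{ij}|\le\kappa|Z_i\Delta_j|^2$. The matrix on the left does not depend on $j$ and has a bounded inverse. Since $y$ and $\tilde y$ both lie in $\Omega_0$, we have $\sum_j(v^TZ_j^T\zeta_j)^2\le C|v|^2$. Together with (A.10) and (A.11), this yields
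$$\sigma^2\le C+C\kappa^4h^2(1+\sigma^2).$$
As $\kappa^4h^2\to0$, we conclude that $\sigma\le C$.

*Step 3: the variance.* On $U$,
$$a^T(Wt+\Xi(t))=\sum_ia_i^T\big(\ell_i'(t_i)-\ell_i'+\mathcal I_it_i\big).$$
Its $j$-th summand is at most $C\beta M_j|t_j|$ in size, and its Hessian in $t$ has norm at most $C\beta$. Its gradient $g$ satisfies $|g|\le|Wa|+C\beta|t|=O_*(\beta\sqrt d)$, because $Wa/\beta$ is a linear statistic. Therefore
$$
|\delta_j\xi|\le|g^T\Delta_j|+C\beta|\Delta_j|^2+C\beta(M_j+\tilde M_j)|Z_j(t+\Delta_j)|+|a^T\delta_jR| .
$$
Squaring and summing, Steps 1 and 2 give
$$
\sum_j(\delta_j\xi)^2\le C\big(|g|^2+\beta^2|t|^2+\beta^2n\kappa^4h^2+\kappa^2h^2\big)=O_*(\beta^2d).
$$
The Efron–Stein inequality yields $\operatorname{Var}\xi\le C\beta^2d$.

#### A.2.4. The Centering

We show that $b_n=B_n(a)+O(\beta K^2)$, working on $\Omega$. The terms below whose means we compute do not involve $t$ and have $L^2$ norm $O(n)$. Dropping $1_\Omega$ from their expectations costs $O(n^{-4})$, which is negligible.

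Put $\bar T_v=\mathbb ET_v(0)$, and define $\bar R$ by $v^T\bar R=\frac12\operatorname{tr}(D^{-1}\bar T_v)$. Burkholder's inequality gives $\|W^G\|_2=O_*(K)$ and $\|T_a(0)-\bar T_a\|_2=O_*(\beta K)$. With (A.3), (A.4) and (A.6), it follows that
$$
\|H(t)+F\|_2+\|\Sigma(t)-D^{-1}\|_2=O_*(K),\qquad\|T_a(t)-\bar T_a\|_2=O_*(\beta K).\tag{A.12}
$$
Next, write
$$
2v^T(R(t)-\bar R)=\operatorname{tr}\big((\Sigma(t)-D^{-1})T_v(t)\big)+\operatorname{tr}\big(D^{-1}(T_v(t)-T_v(0))\big)+\operatorname{tr}\big(D^{-1}(T_v(0)-\bar T_v)\big).
$$
The first two terms are bounded uniformly over unit $v$ by (A.4), (A.6) and (A.12). The third is $v^T$ times a sum of independent centered vectors with norms at most $CM_ih^{3/2}$. Hence
$$
R(t)-\bar R=O_*(\sqrt hK).\tag{A.13}
$$

*Step 1: for every linear statistic $x$,*
$$
\mathbb E\big(x^TFw\,1_\Omega\big)=O(K^2).\tag{A.14}
$$
Multiply the equation $Fw=Wu+Ww+\Xi(t)+\nabla\pi(t)+R(t)$ by $x$ and use Lemma A.1.

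- The term $x^TWu=\sum_i(\ell_i''+\mathcal I_i)[x_i,u_i]$ has mean $O(K^2)$.
- We have $|x^TWw|\le|Wx||w|=O_*(K^2)$.
- By (A.13), $x^T(\nabla\pi(t)+R(t))=x^T(\nabla\pi(0)+\bar R)+O_*(K^2)$, and the leading term is centered.
- By Taylor's formula,
$$
x^T\Xi(t)=\frac12\sum_i\ell_i'''[x_i,u_i,u_i]+O\Big(\sum_iM_i|x_i|\big(|u_i|^3+|u_i||w_i|+|w_i|^2\big)\Big).
$$
The first sum has mean $O(K^2)$. The error is at most a constant times
$$
\sum_iM_i|x_i||u_i|^3+\Big(\sum_i|x_i|^2|u_i|^2\Big)^{1/2}|w|+\max_i|x_i|\,|w|^2=O_*(K^2).
$$

This proves (A.14).

*Step 2: the likelihood terms.* Put $Y=\sum_iZ_i^T\ell_i'''[a_i]Z_i$. Expand $\psi_i(u_i+w_i)$ first in $w_i$ and then in $u_i$. This gives
$$
\begin{aligned}
a^T(Wt+\Xi(t))={}&a^TWu+\frac12\sum_i\ell_i'''[a_i,u_i,u_i]+\frac16\sum_i\ell_i''''[a_i,u_i,u_i,u_i]\\
&+(Wa+Yu)^Tw+O\Big(\beta\sum_iM_i\big(|u_i|^4+|w_i|^2\big)\Big).
\end{aligned}
$$
The error is $O_*(\beta K^2)$. By part 2 of Lemma A.1, so is $((Y-\mathbb EY)u)^Tw$. Since $\|\mathbb EY\|\le C\beta$, both $\beta^{-1}F^{-1}Wa$ and $\beta^{-1}F^{-1}(\mathbb EY)u$ are linear statistics. By (A.14), the whole second line therefore has mean $O(\beta K^2)$.

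In the first line, independence gives $\mathbb Ea^TWu=n^{-1/2}\operatorname{tr}(F^{-1}J[a])$. Since $\mathbb Euu^T=F^{-1}$, part 3 of Lemma A.1 shows that the two sums together have mean $\frac12n^{-1/2}\operatorname{tr}(F^{-1}\tau[a])+O(\beta K^2)$. We have obtained the first term of (3).

*Step 3: the term $R$.* Apply (A.8) to the change from $(-F,\bar T_a)$ to $(H(t),T_a(t))$. By (A.12) and $\|\bar T_a\|\le C\beta$, the last two terms of (A.8) are $O_*(\beta K^2)$. The prior contributes $O(\beta h)$ to the second term. Thus
$$
2a^T(R(t)-\bar R)=\sum_i\big(\phi_i(t_i)-\mathbb E\phi_i(0)\big)+O_*(\beta K^2),
$$
where $\phi_i$ is (A.9) with $v=a$, $\Sigma=D^{-1}$ and $T=\bar T_a$. Now $\phi_i$ depends only on $y_i$, and $\nu_i\le C\beta h$. The sum therefore equals
$$
\sum_i\big(\phi_i(0)-\mathbb E\phi_i(0)\big)+\sum_i\phi_i'(0)^Tu_i+O\big(\beta h\sqrt n|w|+\beta h|t|^2\big).
$$
The first sum is centered. In the second, only the part $Z_iF^{-1}Z_i^T\ell_i'$ of $u_i$ contributes to the mean, which is thus $O(n\beta h^2)=O(\beta K^2)$. The error is $O_*(\beta K^2)$.

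Since $a^T\bar R$ is the second term of (3) and $\beta K^2=\alpha d^2/n^{3/2}$, the formula for $b_n$ follows.

Finally, $\sum_i\mathbb E|a_i^T\ell_i'|^3\le C\sqrt h\to0$, so Lyapunov's theorem applies to $a^TS$. This completes part 3. Part 4 follows from parts 2 and 3 by Slutsky's lemma, since $a^TFa$ is bounded away from zero and infinity. ∎

### A.3. Orthogonal Blocks and Examples

**Proof of Proposition 2.** Let $a$ be a unit vector in the $\lambda$-block. Then $\alpha\le C$, so $J[a]$ and $\tau[a]$ have bounded operator norm.

In model (2), the term omitted by Gauss–Newton is linear in the residual. It and its $\lambda$-derivatives have mean zero at $\theta_0$. Hence $\tau^G[a]=\tau[a]$, and (4) holds for both choices of $G_i$.

Orthogonality gives $D=F$ and $E_2\dot F[a]=0$. The middle term of (4) vanishes, and the other two are traces of matrices of bounded rank and norm. Thus $B_n(a)=O(n^{-1/2})$, and Theorem 1 gives
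$$
\sqrt n(\mu_\lambda-\lambda_0)=F_{\lambda\lambda}^{-1}S_\lambda+O_{\mathbb P}\big(\sqrt{d/n}+d^2/n^{3/2}\big),\qquad n\Sigma_\lambda-F_{\lambda\lambda}^{-1}=o_{\mathbb P}(1).
$$
The claims on the rate and on efficiency follow. So does the total variation statement, because after rescaling both laws are uniformly nondegenerate Gaussians of fixed dimension whose means and covariances differ by $o_{\mathbb P}(1)$.

If $Q_i=e^\lambda I$ and $a$ is the coordinate vector of $\lambda$, then $E_2\tau[a]E_2=E_2FE_2$. The second term of (3) equals $(d-1)/(2\sqrt n)$, so the first equals $-d/(2\sqrt n)+O(n^{-1/2})$. The posterior mode is the case $p=1$ of Theorem 1, in which only the first term is present. Since $d^2/n^{3/2}=o(d/\sqrt n)$, the remaining claims follow. ∎

**Proof of Proposition 3.** In each example the data are Gaussian, the likelihood is smooth, and $F$ is block diagonal with fixed positive definite blocks. Hence (A1)–(A3) hold. Let $a$ be the coordinate vector of $\lambda$.

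*Part 1.* Here $F=I$ and $L=-n\lambda-\frac12e^{-\lambda}\mathrm{RSS}(\vartheta)$ up to a constant, where RSS is the residual sum of squares. The function $I_\vartheta$ is a negative multiple of RSS plus a constant. With probability tending to one, all group means $\bar y_g$ are close to $(1,0)$, and the fitted angle $\varphi_g$ is then the argument of $\bar y_g$.

Since $\partial_\lambda H_{\vartheta\vartheta}=-H_{\vartheta\vartheta}$, the $\lambda$-component of $R$ is $N/2$. Equation (1) gives
$$
e^{\mu_\lambda}=\frac{\mathrm{RSS}}{2n-N},\qquad\mathrm{RSS}=\chi^2_{2n-2N}+\sum_gr(|\bar y_g|-1)^2,
$$
where the chi-square variable is the within-group sum of squares. For all $x\in\mathbb R^2$,
$$|(1,0)+x|-1=x_1+\tfrac12x_2^2-\tfrac12x_1x_2^2+O(|x|^4).$$
Taking $x\sim\mathcal N(0,I_2/r)$ shows that $r(|\bar y_g|-1)^2$ has bounded variance and mean $1+(\frac34-1)/r+O(r^{-3/2})$. Therefore
$$
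\frac{\mathrm{RSS}-(2n-N)}{2\sqrt n}=\frac{\chi^2_{2n-2N}-(2n-2N)}{2\sqrt n}-(1+o(1))\frac{N^2}{8n^{3/2}}+o_{\mathbb P}(1)\xrightarrow{d}\mathcal N(-c^2/8,1).
$$
Taking logarithms in the formula for $e^{\mu_\lambda}$ proves the claim.

*Part 2.* Up to a constant, $\ell_i=-\lambda/2-\frac12(y_ie^{-\lambda/2}-\varphi_g)^2$. At $\theta_0$ we have $\partial_\varphi\ell_i=y_i$, $\partial_\lambda\partial_\varphi\ell_i=-y_i/2$, $\partial_\lambda\partial_\varphi^2\ell_i=0$ and $F=\operatorname{diag}(\frac12,1,\dots,1)$. Formula (3) gives $B_n(a)=-N/(2\sqrt n)+O(n^{-1/2})$.

*Part 3.* The parameter $\lambda$ is orthogonal to all others, so the first and last terms of (4) are $O(1)$. For each group, the corresponding blocks of $F$ and $\tau[a]$ are
$$
\begin{pmatrix}1&1\\1&2\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&1\\1&1\end{pmatrix}.
$$
Each group thus contributes $\frac12(\frac32-1)$ to the middle term of (4), and $B_n(a)=N/(4\sqrt n)+O(n^{-1/2})$.

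In parts 2 and 3, $b_n-B_n(a)=o(N/\sqrt n)$. Hence $b_n\to0$ exactly when $N=o(\sqrt n)$, and part 4 of Theorem 1 applies. ∎

## References

Boucheron, S., Lugosi, G., Massart, P., 2013. *Concentration Inequalities*. Oxford University Press.

Burkholder, D. L., 1988. Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158, 75–94.

Choi, M., Jeong, S., 2026. Asymptotically valid Laplace variational inference for Bayesian nonparametric clustering of marked point patterns. arXiv:2605.09562.

Cox, D. R., Reid, N., 1987. Parameter orthogonality and approximate conditional inference. *J. R. Stat. Soc. B* 49, 1–39.

Cox, D. R., Snell, E. J., 1968. A general definition of residuals. *J. R. Stat. Soc. B* 30, 248–275.

El Karoui, N., 2018. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Relat. Fields* 170, 95–175.

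Friston, K., Mattout, J., Trujillo-Barreto, N., Ashburner, J., Penny, W., 2007. Variational free energy and the Laplace approximation. *NeuroImage* 34, 220–234.

Katsevich, A., Rigollet, P., 2024. On the approximation accuracy of Gaussian variational inference. *Ann. Statist.* 52. arXiv:2301.02168.

Keck, J., 2025. Frequentist asymptotics of variational Laplace. arXiv:2507.17697. Master's thesis, Freie Universität Berlin, 2020.

Kim, S., Lee, K., Park, Y., 2026. Laplace variational inference for Bayesian envelope models. arXiv:2603.00927.

Lin, L., Su, F., Mou, W., Ding, P., Wainwright, M. J., 2024. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Neyman, J., Scott, E. L., 1948. Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

Portnoy, S., 1988. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* 16, 356–366.

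Sartori, N., 2003. Modified profile likelihoods in models with stratum nuisance parameters. *Biometrika* 90, 533–549.

Tang, Y., Reid, N., 2020. Modified likelihood root in high dimensions. *J. R. Stat. Soc. B* 82, 1349–1369.

Tropp, J. A., 2012. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.

Wang, Y., Blei, D. M., 2019. Frequentist consistency of variational Bayes. *J. Amer. Statist. Assoc.* 114, 1147–1161.
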